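# Limits of Advice-Guided Reinforcement Learning on Sequential Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes advice can save an agent that infers a minimum-state reward machine, as the AdvisoRL algorithm of Neider et al. (2021) does. We consider the task of reaching $n$ distinct subgoals in order. Each of $\sigma$ actions produces its own label, where $n\le\sigma\le n^2$, and an episode ends with the reward. Advice lists some of the subgoals in the correct order.

If the advice omits $m\ge\ln^7 n$ subgoals, then AdvisoRL needs $\tilde\Omega(\sigma m)$ episodes at every fixed positive exploration rate, however it breaks ties. Under uniform exploration, this is tight when the advice is a prefix of the task, which includes the case of no advice.

The position of the omissions also matters. Suppose that exploration is uniform and that a single advice sequence omits $m\ge\ln^7 n$ consecutive subgoals, starting at distance $d$ from the end. Then $\tilde\Omega(\sigma\sqrt{md})$ episodes are necessary, and this bound is attained if the learner retains all its traces.

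## 1 Introduction

A reward machine is a finite automaton that describes a history-dependent reward (Icarte et al. 2018). If it is unknown, an agent can repeatedly infer a smallest machine that explains its experience (Xu et al. 2020). The AdvisoRL algorithm of Neider et al. (2021) lets a user narrow this search with *advice*: automata that say which label sequences may be rewarded.

In the first case study of Neider et al., the task is a sequence of subgoals, and advice has the form "eventually this subgoal, then eventually that one". Training gets shorter as the advice approaches the task. Their theorems concern convergence in the limit, however, and do not say how large the saving can be.

In this paper, we bound the saving for sequential tasks and correct advice of this form. The task has $n$ distinct subgoals, the agent chooses directly among $\sigma$ labels with $n\le\sigma\le n^2$, and episodes end with the reward. Let $m$ be the number of subgoals that the advice omits. Let $d$ be the number of subgoals from the first omitted one to the end of the task. We count episodes until the inferred machine is correct.

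- **Lower bounds (Theorem 1).** If $m\ge\ln^7n$, then $\tilde\Omega(\sigma m)$ episodes are necessary at every fixed positive exploration rate. If, in addition, the omissions are consecutive and exploration is uniform, then $\tilde\Omega(\sigma\sqrt{md})$ are necessary.
- **Upper bounds (Theorem 2).** With one advice sequence and uniform exploration, $\tilde O(\sigma(1+d))$ episodes suffice. If the algorithm stores all traces rather than only counterexamples, then $\tilde O(\sigma(1+\sqrt{md}))$ suffice.

Under uniform exploration, advice that reveals 99% of the subgoals therefore saves at most a polylogarithmic factor. Two advice sequences of equal length can also differ in value by a factor $\tilde\Omega(\sqrt n)$.

The lower bounds hold because every omitted subgoal frees a state, and a free state can memorize about $\sigma$ episodes. The upper bounds rest on a stability result: a machine of size at most $n$ that usually predicts the reward correctly must share most of its structure with the true machine.

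**Related work** Guarantees for inferring such automata typically establish convergence in the limit or bound the *length* of the traces needed (Xu et al. 2020; Neider et al. 2021; Shehab, Aspeel, and Ozay 2026; Corazza et al. 2026). Fica and Otop (2025) measure the benefit of a different kind of advice in query learning. We know of no earlier matching bounds on the number of episodes in terms of what the advice omits.

Occam bounds (Blumer et al. 1987) and the VC dimension of automata (Ishigami and Tani 1997) concern worst-case targets and distributions. They give no lower bound for a fixed task. Here a wrong machine can have error of order $n^{-1/2}$, so without advice the Occam bound yields only $\tilde O(\sigma n^{3/2})$, where we obtain $\tilde\Theta(\sigma n)$. Sequential tasks correspond to shuffle ideals, for which Angluin et al. (2013) give a specialized learner.

Our memorization device implements retrieval by hashing and linear algebra (Chazelle et al. 2004; Dietzfelbinger and Pagh 2008) inside an automaton. Manoj and Srebro (2023) use memorization to analyze minimum description length learning. We also use an inequality of Burkholder (1966) and the domination argument of Lenglart (1977). Angluin and Dohrn (2017) study how a random counterexample to one hypothesis eliminates another. Their learner chooses its hypotheses carefully, whereas ours breaks ties arbitrarily.

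## 2 Preliminaries

Throughout, $n$ is sufficiently large and $n\le\sigma\le n^2$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Tildes hide powers of $\ln n$.

**Decision process** The environment has one state and a set $\Sigma$ of $\sigma$ actions. Action $a$ produces label $a$. The *subgoals* $\alpha_1,\dots,\alpha_n\in\Sigma$ are distinct. When the labels first contain $\alpha_1\cdots\alpha_n$ as a subsequence, the agent receives reward 1 and the episode ends. All earlier rewards are 0.

Exploration has *rate* $\eta\in(0,1]$ if every action has probability at least $\eta/\sigma$, conditionally on the entire past. This covers epsilon-greedy exploration. *Uniform* exploration is the case $\eta=1$. We keep $\eta$ fixed, and constants depend on nothing else.

**Reward machines** Only the first reward matters, so we write a reward machine as $\mathsf B=(V,q_I,\delta)$ with $\delta\colon V\times\Sigma\to V\cup\{\top\}$. The machine *fires*, that is, outputs 1, when it enters the absorbing symbol $\top$. Its size is $|V|$. An *exit* of a state $q$ is a label $a$ with $\delta(q,a)\ne q$.

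The true machine $\mathsf A$ has states $0,\dots,n-1$, called *levels*, and starts at level 0. The only exit of level $i$ is $\alpha_{i+1}$, which leads to $i+1$. Level $n$ stands for $\top$. Two copies of $\mathsf A$ that read the same labels never overtake each other.

For an infinite stream of labels, let $X_t$ be the level at time $t$. Let $\tau$ and $\tau_{\mathsf B}$ be the firing times of $\mathsf A$ and $\mathsf B$. The machine $\mathsf B$ is *consistent* with an episode if $\tau_{\mathsf B}=\tau$. Its *error* is $\Pr[\tau_{\mathsf B}\ne\tau]$ for a uniformly random stream. Two machines are *equivalent* if their firing times always agree. A machine is *correct* if it is equivalent to $\mathsf A$, and *wrong* otherwise.

A machine with fewer than $n$ states is wrong, since it either never fires or fires on a word shorter than $n$. A deterministic policy on such a machine uses fewer than $n$ actions, so it never completes the task.

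**Probabilistic tools** The waiting time $G$ for a given label in a uniform stream satisfies

$$\mathbb E\,x^G=\frac1{1+\sigma(1/x-1)}\qquad\Big(0<|x|<\frac{\sigma}{\sigma-1}\Big).\tag{1}$$

Burkholder's inequality (1966) states that, for an absolute constant $C$, every real martingale $(Y_t)$ and every $\lambda>0$ satisfy

$$\Pr\Big[\sum_t|Y_{t+1}-Y_t|^2\ge\lambda^2\Big]\le \frac C\lambda\sup_t\mathbb E|Y_t|.\tag{2}$$

It extends to complex martingales by taking real and imaginary parts. We also use Ville's inequality: a nonnegative supermartingale starting at 1 reaches $\lambda$ with probability at most $1/\lambda$.

## 3 Advice

We use the advice format of the experiments of Neider et al., in which an advice DFA accepts the words that contain a given subsequence.

**Definition 1.** *Advice* is a finite set $D$ of subsequences of $\alpha_1\cdots\alpha_n$. A machine is *compatible* with $D$ if every word on which it fires contains every member of $D$ as a subsequence. A subgoal is *omitted* if it occurs in no member of $D$.

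Let $m$ be the number of omitted subgoals. If $\alpha_{a+1}$ is the first of them, put $d=n-a$. If $m=0$, put $d=0$. Thus $m\le d\le n$.

AdvisoRL maintains a sample of traces, initially empty. Its hypothesis is a machine of minimum size that is consistent with the sample and compatible with $D$. When an episode contradicts the hypothesis, its trace is added to the sample and a new hypothesis is inferred. Ties may be broken in any way. Our advice is correct, so none is ever discarded, and every hypothesis has at most $n$ states. A correct hypothesis is never replaced.

We also consider the *full-sample variant*, which adds every trace to the sample.

## 4 Reinforcement Learning with Incomplete Advice

### Inferring Machines That Are Too Small

We construct a compatible machine with fewer than $n$ states that is consistent with all early episodes. Put

$$L=\lceil(40/\eta)\ln\sigma\rceil,\qquad \Lambda=L(L+1).$$

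**Memorizing blocks** Consider at most $\sigma^2$ episodes. In them we select disjoint *blocks* of $\Lambda$ consecutive labels. Each block begins at a stopping time and is certain to finish within its episode. At most one block per episode receives a *value* in $\{0,\dots,\Lambda\}$. This block and its value must be determined by the end of that episode.

A *dictionary* is a deterministic automaton that reads $\Lambda$ labels. On every selected block, its last transition must report the block's value, or "none" if the block has no value.

**Lemma 1.** *Let $r$ be an integer with $1\le r\le\sigma/\ln\sigma$. W.h.p., if at most $r\sigma/4$ blocks have values, then there is a dictionary with $O(r\Lambda^2)$ states.*

*Proof.* An episode has expected length at most $n\sigma/\eta$, so w.h.p. there are at most $\sigma^5$ blocks. Cut each block into pieces $0,\dots,L$ of length $L$. Choose a uniformly random map $H\colon\{1,\dots,L\}\times\Sigma\to\mathbb Z_r$, independently of the episodes. A block whose piece 0 is $a_1\cdots a_L$ belongs to *bucket* $\sum_jH(j,a_j)$.

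Let $F$ be a set of at most $\sigma/2$ blocks, determined by $H$ and the past when a block $x$ begins. Call a piece of $x$ *fresh* for $F$ if it has a position at which $x$ differs from every member of $F$. Each position has this property with conditional probability at least $\eta/2$. Hence a piece fails to be fresh with probability at most $(1-\eta/2)^L\le\sigma^{-20}$. Union bounds give the following w.h.p.

1. The pieces numbered 0 are pairwise distinct.
2. Let $x$ be any block. Let $F$ consist of the valued blocks from earlier episodes in any one bucket, together with at most two other blocks preceding $x$. If $|F|\le\sigma/2$, then every piece of $x$ is fresh for $F$.

Condition on episodes that satisfy property 1 and have at most $r\sigma/4$ valued blocks. The buckets of these blocks are uniform and pairwise independent. By Chebyshev's inequality, some bucket receives more than $\sigma/3$ of them with probability at most $36r/\sigma=o(1)$. We may therefore fix $H$ such that property 2 holds and no bucket is this full.

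Identify a piece with its incidence vector in $\mathbb F_2^{\{1,\dots,L\}\times\Sigma}$. Take the valued blocks of one bucket and at most one further block. For each $j$, their $j$-th pieces are linearly independent. Indeed, by property 2, the latest block in a dependency would have a nonzero coordinate shared by no other block in it.

Fix distinct codewords $c_0,\dots,c_\Lambda\in\mathbb F_2^L$. For each bucket and each $j\ge1$, independently choose a linear functional on $j$-th pieces. Choose it uniformly subject to mapping each block of value $v$ in the bucket to the $j$-th bit of $c_v$. Valued blocks then produce their codewords, while an unvalued block produces $L$ independent uniform bits. The expected number of unvalued blocks that produce a codeword is at most $\sigma^5(\Lambda+1)2^{-L}<1$. Fix functionals for which there is none.

The dictionary stores its position in the block, a residue modulo $r$, and the current parity. It also stores the codeword prefix produced so far, or a failure flag. This takes $O(r\Lambda^2)$ states. ∎

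**Synchronizing with the true machine** Let $z+\Lambda<n$. A *synchronizer at $z$* runs a dictionary on successive blocks. In parallel it runs a copy $y$ of $\mathsf A$, which starts at level $z$ and stops advancing at $z+\Lambda$. On "none" it restarts the dictionary and keeps $y$. On value $v$ it moves to level $\min\{y,z+v\}$ of $\mathsf A$.

The synchronizer has $O(r\Lambda^3)$ states, in addition to levels $z,\dots,n-1$ of $\mathsf A$. It never moves to a level above $y$, so every word leading from its entrance to $\top$ contains $\alpha_{z+1}\cdots\alpha_n$.

Suppose it is entered at a stopping time at which the true level is at most $z$. Select successive blocks up to the first one at whose end the true level $X$ is at least $z$. Give that block the value $X-z\le\Lambda$. At its end we have $y\ge X$, since copies of $\mathsf A$ do not overtake each other. With a dictionary for these blocks, the synchronizer therefore moves to level $X$ and later fires exactly at time $\tau$.

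**Imitating levels by a timer** A *timer unit* has two states. The first waits for a fixed label. The second reads one label, leaves the unit if it lies in a fixed set of $\lceil\sigma/8\rceil$ labels, and otherwise returns to the first. On a uniform stream, the duration of a unit has mean $\mu\in[7\sigma,9\sigma]$ and variance $O(\sigma^2)$.

An *$h$-timer* is a series of $\lfloor h\sigma/\mu\rfloor$ units. It has at most $2h/7$ states, and its duration has mean $h\sigma+O(\sigma)$ and variance $O(h\sigma^2)$.

These components give the lower bounds.

**Theorem 1.** *Let $D$ omit $m\ge\ln^7n$ subgoals. In each of the following cases, w.h.p. every hypothesis inferred during the first $T$ episodes has fewer than $n$ states and is therefore wrong.*

1. *Exploration has any fixed rate $\eta>0$, and $T=\lfloor\sigma m/\ln^7n\rfloor$.*
2. *Exploration is uniform, the omitted subgoals are consecutive, and $T=\lfloor\sigma\sqrt{md}/\ln^7n\rfloor$.*

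*This holds for both AdvisoRL and its full-sample variant, with any tie-breaking.*

*Proof.* It suffices to find a compatible machine with fewer than $n$ states that is consistent with all $T\le\sigma^2$ episodes. Put $r=\lceil m/\ln^{6.5}n\rceil$, so that $r\Lambda^3=o(m)$.

*Case 1.* Let $z=n-\Lambda-1$. The machine first waits, in order, for those of $\alpha_1,\dots,\alpha_z$ that are not omitted. It then enters a synchronizer at $z$, at which time the true level is at most $z$. This machine is compatible with $D$. Since $T\le r\sigma/4$, Lemma 1 w.h.p. supplies a dictionary that makes it consistent with all $T$ episodes. Its size is at most

$$n-(m-\Lambda-1)+O(r\Lambda^3)<n.$$

*Case 2.* Put $a=n-d$, $h=\lfloor m/2\rfloor$ and $z=a+h$. Then $\Lambda\le h$, $z+\Lambda<n$ and $n-z\ge d/2$. Let $\mathsf B_0$ follow $\mathsf A$ to level $a$, skip $\Lambda$ labels, run an $h$-timer, and continue as $\mathsf A$ from level $z$. We first bound its error.

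Let $t$ and $t'$ be the times at which $\mathsf A$ and $\mathsf B_0$ reach level $z$. Comparing the means and variances of their durations from level $a$ gives $\mathbb E|t-t'|=O(\sigma\sqrt h)$. Between these times, the leading machine advances with probability at most $1/\sigma$ per step. Its lead $\Delta$ at time $\max\{t,t'\}$ thus satisfies $\mathbb E\Delta=O(\sqrt h)$.

Now consider copies of $\mathsf A$ at levels $i$ and $i+1$. The subgoals are distinct, so the changes in their distance form a simple random walk until they meet or one fires. If they fire at different times, this walk stays positive for $n-i-1$ moves, which has probability $O((n-i)^{-1/2})$. Summing over $z\le i<z+\Delta$ gives $O(\Delta/\sqrt{n-z})$. Hence $\mathsf B_0$ has error $O(\sqrt{m/d})$.

Call an episode *exceptional* if $\mathsf B_0$ is inconsistent with it. The expected number of exceptional episodes is $O(\sigma m/\ln^7n)=o(r\sigma)$, so w.h.p. there are at most $r\sigma/4$.

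Replace the states that skip $\Lambda$ labels by a dictionary, giving the skipped block a value exactly in exceptional episodes. On "none" the machine enters the timer. Otherwise it enters a synchronizer at $z$, and the true level is then at most $a+\Lambda\le z$. We select the synchronizer's blocks in every episode but give values only in exceptional ones. Lemma 1 supplies both dictionaries.

The resulting machine is consistent with all $T$ episodes. It is compatible because every word on which it fires contains $\alpha_1\cdots\alpha_a\alpha_{z+1}\cdots\alpha_n$. Its size is at most $n-h+2h/7+o(m)<n$. ∎

### The Structure of Machines with Small Error

For the rest of this section, streams are uniform and $D=\{u\}$, where $u$ has length $k=n-m$. Fix a compatible machine $\mathsf B$ with at most $n$ states and error $\varepsilon$. Add unreachable states until it has exactly $n$.

**Ranks** The *rank* of $q\in V\cup\{\top\}$ is the largest $j\le k$ such that every word leading from $q$ to $\top$ contains the last $j$ labels of $u$ as a subsequence. The initial state has rank $k$, and $\top$ has rank 0.

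A transition lowers the rank by at most one. From rank $j$, it can do so only on the $j$-th last label of $u$. We call such a transition a *drop*. Thus each state has at most one drop label, and omitted subgoals never cause drops.

**Jumps** Assume $d\ge1$, and call levels $n-d,\dots,n-1$ the *window*. *Stay $i$* consists of the times $t$ with $X_t=i$ and the steps taken from those times. Let $\mathcal G_i$ be the history at the start of stay $i$.

Choose a complex number $\zeta$ with $|\zeta|=1$ and $|\zeta-1|=1/(\sigma\sqrt d)$. With the convention $\zeta^\infty=0$, define the martingales

$$M_t=\mathbb E[\zeta^\tau\mid\text{first $t$ labels}],\qquad Y_t=\mathbb E[\zeta^{\tau_{\mathsf B}}-\zeta^\tau\mid\text{first $t$ labels}].$$

A *jump* is a step that changes $Y$ by at least $\kappa=1/(4\sqrt d)$ in modulus. Since $|\zeta|=1$, whether a step in a stay is a jump depends only on the state of $\mathsf B$, the level, and the label.

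Call $q\in V\cup\{\top\}$ *calm* for a level $i$ in the window if, starting from the pair $(q,i)$, the rest of stay $i$ contains a jump with probability less than $1/2$. Call a nonnegative integer random variable $Z$ *rare* if

$$\Pr[Z\ge x]=O\big(\varepsilon\sqrt{d/x}\big)\quad\text{for all integers }x\ge1,$$

with an absolute constant. A sum of two rare variables is rare.

**Lemma 2.**

1. *The number of jumps is rare.*
2. *Each state is calm for at most one level. Neither $\top$ nor a state without exits is calm for any level.*
3. *For a set of levels $i$, let $\xi_i\in\mathbb N$ and $\chi_i\in\{0,1\}$ be determined by the end of stay $i$. Suppose that $\mathbb E[\xi_i\mid\mathcal G_i]\le K\,\mathbb E[\chi_i\mid\mathcal G_i]$ for an absolute constant $K$. If $\sum_i\chi_i$ is rare, so is $\sum_i\xi_i$.*

*Proof.* For part 1, note that $\mathbb E|Y_t|\le2\varepsilon$ and apply (2) with $\lambda=\kappa\sqrt x$.

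For part 2, let $\psi=\mathbb E\zeta^G$. For $t\le\tau$ we have $M_t=\zeta^t\psi^{n-X_t}$. Formula (1) gives

$$1\le|\psi|^{-2}\le1+1/d,\qquad \zeta/\psi-1=(\sigma-1)(1-\zeta).$$

In the window, a step that keeps the level changes $M$ by at most $1/(\sigma\sqrt d)$. A step that advances the level changes it by at least $e^{-1/2}(1-1/\sigma)/\sqrt d$. The second bound exceeds the first by at least $2\kappa$.

From $\top$ or a state without exits, the contribution of $\mathsf B$ to $Y$ is constant, so the advancing step is a jump. For distinct levels $i,j$ in the window, run the pairs $(q,i)$ and $(q,j)$ on the same stream. At the first occurrence of $\alpha_{i+1}$ or $\alpha_{j+1}$, exactly one level advances. The two increments of $Y$ then differ by at least $2\kappa$, so one of them is a jump. Hence the two jump probabilities cannot both be less than $1/2$.

For part 3, fix $x$ and sum $\xi_i$ only over those $i$ with $\sum_{j<i}\chi_j<x$. This condition is determined by $\mathcal G_i$. The truncated sum therefore has expectation at most

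$$K\,\mathbb E\min\Big\{x,\sum_i\chi_i\Big\}=O(\varepsilon\sqrt{dx}).$$

It equals the full sum unless $\sum_i\chi_i\ge x$. Markov's inequality completes the proof. ∎

**Regular levels** Call level $i$ *omitted* if $\alpha_{i+1}$ is omitted. Call it *regular* on a stream if $\mathsf B$ begins stay $i$ in a state whose only exit is $\alpha_{i+1}$.

**Lemma 3.** *On some stream with $\tau<\infty$, all but $O(\varepsilon^2d)$ omitted levels are regular.*

*Proof.* Assume $m\ge1$. A level in the window is *bad* if $\mathsf B$ occupies a state that is not calm for it during its stay. A drop in the window is *stray* if it is taken from a state that is not calm for the current level.

After the first non-calm state in a stay, a jump follows in that stay with probability at least $1/2$. The rest of the stay has expected length $\sigma$, so it contains at most one drop in expectation. By Lemma 2, the numbers $N_{\rm bad}$ of bad levels and $N_{\rm stray}$ of stray drops are rare.

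For an omitted level $i$, let $S_i$ be the set of states that are calm for $i$ and whose rank is at most the largest rank occupied during stay $i$. These sets are disjoint. Call $i$ *wasteful* if its stay contains no drop and $|S_i|\ge2$. We claim that

$$N_{\rm wasteful}\le N_{\rm bad}+N_{\rm stray}\qquad\text{whenever }\tau_{\mathsf B}=\tau<\infty.\tag{3}$$

For $1\le j\le k$, let $p_j$ be the state from which $\mathsf B$ last drops from rank $j$. After that step its rank stays below $j$. Exactly $m$ states are different from all $p_j$.

Obtain $S_i'$ from $S_i$ by removing each $p_j$ whose last drop occurs in stay $i$. If $p_j\in S_i'$, then $\mathsf B$ has rank at least $j$ at some time in stay $i$. The last drop from rank $j$ therefore occurs in a later stay, where it is stray. Thus

$$\sum_i|S_i'|\le m+N_{\rm stray}.$$

If $i$ is not bad, then $S_i'$ contains the last state occupied in stay $i$. Indeed, the step from this state reads an omitted subgoal, and no $p_j$ is revisited after its last drop. If $i$ is wasteful, then $|S_i'|\ge2$. Hence $\sum_i|S_i'|\ge m-N_{\rm bad}+N_{\rm wasteful}$, which proves (3). Since $N_{\rm wasteful}\le d$ always and $\Pr[\tau_{\mathsf B}\ne\tau]=\varepsilon$, it follows that $N_{\rm wasteful}$ is rare.

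Next, suppose that an omitted level $i$ is irregular, with entry state $q$. We show that it is bad or wasteful with probability at least $1/6$, given $\mathcal G_i$. This is clear if $q$ is not calm. Otherwise $q$ has an exit other than $\alpha_{i+1}$, and there are two cases.

- *Some such exit is not a drop.* Wait for the first label that is an exit of $q$ or equals $\alpha_{i+1}$. With probability at least $1/3$, it is neither $\alpha_{i+1}$ nor a drop. With conditional probability at least $1/2$, the stay then ends without any drop. Two states have been occupied, so the level is bad or wasteful.
- *The only such exit is a drop, leading to $q'$.* If $q'$ is not calm, then with probability $1/2$ this exit precedes $\alpha_{i+1}$ and the level is bad. If $q'$ is calm, then $q,q'\in S_i$. With probability $1/2$, the label $\alpha_{i+1}$ comes first and the level is wasteful.

By part 3 of Lemma 2, the number of irregular omitted levels is rare. For a large constant $C$, it reaches $\lfloor C\varepsilon^2d\rfloor+1$ with probability less than 1. ∎

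Every machine is compatible with the empty advice sequence, for which $m=d=n$. So on some stream, all but $O(\varepsilon^2n)$ of *all* levels are regular. Regular levels have distinct entry states, so a machine with $n-s$ states has error $\Omega(\sqrt{s/n})$. If all levels are regular, then $\mathsf B$ is a copy of $\mathsf A$ or never fires. Consequently,

$$\text{every wrong machine with at most $n$ states has error }\Omega(n^{-1/2}).\tag{4}$$

**Describing a machine** The *weight* $\operatorname{wt}(\mathsf B)$ is the least $j\ge1$ such that a machine equivalent to $\mathsf B$ arises from $\mathsf A$ by choosing an initial state and redirecting at most $j-1$ transitions. The number of equivalence classes of weight $j$ is at most

$$n\big(n\sigma(n+1)\big)^{j-1}\le\sigma^{4j}.\tag{5}$$

The next lemma says that a wrong machine either has a short description or is very rarely consistent with an episode.

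**Lemma 4.** *There are constants $C,c>0$ such that every wrong compatible machine $\mathsf B$ with at most $n$ states and error $\varepsilon$ satisfies at least one of*

$$\operatorname{wt}(\mathsf B)\le C\sigma\big(\varepsilon^2\ln n+\min\{m,\varepsilon^2d\}\big),\tag{6}$$

$$1-\varepsilon\le\sigma^{-4}\exp\Big(-\frac{c\operatorname{wt}(\mathsf B)}{\sigma(1+m)}\Big).\tag{7}$$

*Proof.* A machine that never fires has weight at most 2 and satisfies (6). Assume that $\mathsf B$ can fire.

*Classifying states.* A state is *idle* if it has exactly one exit and this exit is an omitted subgoal. Each rank $1,\dots,k$ contains a state with a drop, and such a state is not idle. By Lemma 3, the number of non-idle states is $k+w$, where

$$0\le w\le\min\{m,O(\varepsilon^2d)\}.$$

A *gate* is a state of positive rank that is the only non-idle state of that rank. There are at least $k-w\ge n-2m$ gates and at most $2w$ other non-idle states. Every run that fires takes the drop of every gate. The other exits of a gate are *detours*. Let $b_q$ be the number of detours of gate $q$, and put $b=\sum_qb_q$.

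Take a stream with $s=O(\varepsilon^2n)$ irregular levels. Give the entry state of each regular level $i$ the name $i$, and give the remaining names to the other $s$ states. The states of the first kind differ from $\mathsf A$ in at most $s+1$ transitions altogether. Each remaining state differs in at most 2 transitions if it is idle, at most $2+b_q$ if it is a gate $q$, and at most $\sigma$ otherwise. Using (4), we obtain

$$\operatorname{wt}(\mathsf B)=O(\varepsilon^2n+b+\sigma w).\tag{8}$$

*The delay caused by detours.* Put $\nu=1/(m+\sqrt n\ln n)$ and $\rho=1/(1+\nu/\sigma)$, so that $\mathbb E\rho^G=1/(1+\nu)$.

A detour leads to an idle state of the same rank or to a state of higher rank. Returning to the gate requires that idle state's exit or a drop, respectively. The return time therefore stochastically dominates $G$. Let $f_q=\mathbb E\rho^{\theta}$, where $\theta$ is the time from gate $q$ until its drop is taken. Then

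$$f_q\le\rho\Big(\frac1\sigma+\frac{b_q}\sigma\cdot\frac{f_q}{1+\nu}+\Big(1-\frac{1+b_q}\sigma\Big)f_q\Big),$$

and hence

$$f_q\le\frac1{1+\nu+\nu b_q/(1+\nu)}\le\frac1{(1+\nu)(1+\nu b_q/4)}.$$

The intervals from the first visit of a gate to its first drop are disjoint. Put $\Pi=\prod_q(1+\nu b_q/4)$ and $W=(1+\nu)^n\rho^\tau$. The strong Markov property and $\nu m\le1$ give

$$Q:=\mathbb E\big[W\mathbf 1_{\tau_{\mathsf B}=\tau}\big]\le(1+\nu)^n\,\mathbb E\rho^{\tau_{\mathsf B}}\le\frac{(1+\nu)^{2m}}\Pi\le\frac{1+7\nu m}\Pi.\tag{9}$$

We have $\mathbb EW=1$. For $p=\ln n$, formula (1) and Bernoulli's inequality give

$$\mathbb EW^p\le\Big(\frac{(1+\nu)^p}{1+p\nu}\Big)^n\le e^{np^2\nu^2}\le e,\qquad \mathbb EW^{-1}\le(1-\nu^2)^{-n}=O(1).$$

By Hölder's inequality and (4), $1-Q=O(\varepsilon^{1-1/p})=O(\varepsilon)$. Since $\Pi\ge1+\nu b/4$, inequality (9) shows that, for a small constant $c_0>0$,

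$$\varepsilon\le c_0\quad\Longrightarrow\quad b=O(m+\varepsilon\sqrt n\ln n).\tag{10}$$

Moreover, $\nu\ge1/(2\sigma)$ and $b_q\le\sigma$ imply $\Pi\ge e^{b/(16\sigma)}$. By Cauchy–Schwarz,

$$1-\varepsilon\le\sqrt{Q\,\mathbb EW^{-1}}=O\big(e^{-b/(32\sigma)}\big).\tag{11}$$

*Combining the estimates.* Suppose $b\ge400\sigma\ln\sigma$. Then (11) gives $1-\varepsilon\le\sigma^{-4}e^{-b/(64\sigma)}$, and (8) gives $\operatorname{wt}(\mathsf B)=O(b(1+m))$. Together these imply (7).

Otherwise $b=O(\varepsilon^2\sigma(m+\ln n))$. This is immediate if $\varepsilon>c_0$, and follows from (10) and (4) if $\varepsilon\le c_0$. Since $\varepsilon^2m\le\min\{m,\varepsilon^2d\}$, estimate (8) implies (6). ∎

### Convergence to the True Machine

For the full-sample variant, a union bound now suffices. AdvisoRL itself needs a further argument, because a new hypothesis may contradict an earlier episode that was not stored.

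**Theorem 2.** *Let the advice be a single, possibly empty, subsequence of the task, and let exploration be uniform. With any tie-breaking, w.h.p. the hypothesis is correct after*

1. *$O\big(\sigma(\sqrt{md}+\ln n)\ln n\big)$ episodes of the full-sample variant;*
2. *$O\big(\sigma(d+\ln n)\ln^2n\big)$ episodes of AdvisoRL.*

*Proof.* Consider wrong compatible machines with at most $n$ states, up to equivalence. Call such a machine *light* if it satisfies (6), and *heavy* otherwise.

Let $t_0=\lceil(5/c)\sigma(1+m)\ln\sigma\rceil$. By (5) and (7), the probability that some heavy machine is consistent with $t_0$ of the first $\sigma^4$ episodes is at most

$$\sum_{j\ge1}\sigma^{4j}\binom{\sigma^4}{t_0}\sigma^{-4t_0}\sigma^{-5j}=o(1).$$

So w.h.p., during these episodes, no heavy hypothesis occurs once the sample has $t_0$ traces.

*Part 1.* Since $\min\{m,\varepsilon^2d\}\le\varepsilon\sqrt{md}$, a light machine of weight $j$ has error at least $j/\big(C\sigma(\ln n+\sqrt{md})\big)$. It is consistent with $\lceil5C\sigma(\ln n+\sqrt{md})\ln\sigma\rceil$ episodes with probability at most $\sigma^{-5j}$. By (5), w.h.p. these episodes eliminate all light machines. As $m\le\sqrt{md}$, the number $t_0$ is also within the claimed bound.

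*Part 2.* A heavy hypothesis is contradicted in its next episode with probability at least $1-\sigma^{-4}$. Hence w.h.p. at most $t_0$ of the first $\sigma^4$ episodes use heavy hypotheses.

Let $E_{\mathsf B}$ be the set of streams on which $\mathsf B$ errs, and let $P$ be the uniform measure on streams. Write $\mathsf B_t$ for the hypothesis in episode $t$, and put $E_t=E_{\mathsf B_t}$. With conditional probability $P(E_{\mathsf B}\cap E_t)$, episode $t$ is stored and contradicts a given machine $\mathsf B$. Therefore

$$\mathbf 1[\mathsf B\text{ is consistent with the sample after $t$ episodes}]\cdot\exp\Big(\sum_{s\le t}P(E_{\mathsf B}\cap E_s)\Big)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality and (5), w.h.p. it stays below $\sigma^{5\operatorname{wt}(\mathsf B)}$ for all $\mathsf B$ and $t$. Every hypothesis is consistent with the current sample, so every wrong $\mathsf B_t$ then satisfies

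$$\sum_{s<t}P(E_t\cap E_s)\le5\operatorname{wt}(\mathsf B_t)\ln\sigma.\tag{12}$$

Let $I$ be any finite set of episodes whose hypotheses are light and have error in $(\varepsilon/2,\varepsilon]$. By Cauchy–Schwarz, (12) and (6),

$$\Big(\frac{|I|\varepsilon}2\Big)^2\le\int\Big(\sum_{t\in I}\mathbf 1_{E_t}\Big)^2dP\le|I|\varepsilon+O\big(|I|\,\varepsilon^2\sigma(d+\ln n)\ln n\big).$$

By (4), we need only consider $\varepsilon=\Omega(n^{-1/2})$. Thus $|I|=O(\sigma(d+\ln n)\ln n)$, and $O(\ln n)$ dyadic ranges cover all possible errors.

In total, $O(\sigma(d+\ln n)\ln^2n)$ of the first $\sigma^4$ episodes use wrong hypotheses. This is less than $\sigma^4$, and a correct hypothesis is never replaced. ∎

## 5 Case Studies

We apply the theorems to two forms of advice. In both, exploration is uniform and $m\ge\ln^7n$.

### Case Study I: Advice about the Beginning

Let $u=\alpha_1\cdots\alpha_{n-m}$, so that $d=m$. AdvisoRL and its full-sample variant both need $\tilde\Theta(\sigma m)$ episodes. The choice $m=n$ is inference without advice, as in Xu et al. (2020), and costs $\tilde\Theta(\sigma n)$.

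Prefix advice therefore saves a factor of $n/m$, up to logarithms. This agrees qualitatively with Table 1 of Neider et al., where training shortens as the prefix grows. Their gridworld is not an instance of our model.

### Case Study II: Advice about the End

Let $u=\alpha_{m+1}\cdots\alpha_n$, so that $d=n$. Both algorithms need $\tilde\Omega(\sigma\sqrt{mn})$ episodes, and the full-sample variant attains this bound. A mistake early in the task rarely changes the time of the reward, so a wrong machine has few episodes to memorize.

Table 1 compares the two forms when the advice is almost complete.

| Advice | AdvisoRL | Full-sample variant |
|---|---|---|
| None | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |
| All but the first $\lceil\ln^7n\rceil$ subgoals | $\tilde\Omega(n^{3/2})$ and $\tilde O(n^2)$ | $\tilde\Theta(n^{3/2})$ |
| All but the last $\lceil\ln^7n\rceil$ subgoals | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

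Table 1: Episodes until the hypothesis is correct, for $\sigma=n$ and uniform exploration.

## 6 Conclusion

We have bounded the number of episodes that subsequence advice can save a minimum-state learner on a sequential task. Both the number and the position of the omitted subgoals matter. The lower bounds concern the minimum-state rule, whichever solver implements it. They do not apply to learners that assume the task is sequential.

Our upper bounds require uniform exploration, and extending them to epsilon-greedy exploration remains open. When $d$ is much larger than $m$, a gap also remains between the bounds for the algorithm that stores only counterexamples.

## References

Angluin, D.; Aspnes, J.; Eisenstat, S.; and Kontorovich, A. 2013. On the Learnability of Shuffle Ideals. *J. Mach. Learn. Res.* 14.

Angluin, D.; and Dohrn, T. 2017. The Power of Random Counterexamples. In *ALT*.

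Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's Razor. *Inf. Process. Lett.* 24(6).

Burkholder, D. L. 1966. Martingale Transforms. *Ann. Math. Statist.* 37(6).

Chazelle, B.; Kilian, J.; Rubinfeld, R.; and Tal, A. 2004. The Bloomier Filter: An Efficient Data Structure for Static Support Lookup Tables. In *SODA*.

Corazza, J.; Kaminskyi, D.; Lutz, S.; Nossol, P.; Partovi Aria, H.; Xu, Z.; and Neider, D. 2026. Temporal-Causal Inference for Reinforcement Learning via Automata Learning. arXiv:2609.07461.

Dietzfelbinger, M.; and Pagh, R. 2008. Succinct Data Structures for Retrieval and Approximate Membership. In *ICALP*.

Fica, M.; and Otop, J. 2025. Active Automata Learning with Advice. arXiv:2508.10535.

Icarte, R. T.; Klassen, T. Q.; Valenzano, R. A.; and McIlraith, S. A. 2018. Using Reward Machines for High-Level Task Specification and Decomposition in Reinforcement Learning. In *ICML*.

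Ishigami, Y.; and Tani, S. 1997. VC-Dimensions of Finite Automata and Commutative Finite Automata with k Letters and n States. *Discrete Appl. Math.* 74.

Lenglart, É. 1977. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13(2).

Manoj, N. S.; and Srebro, N. 2023. Shortest Program Interpolation Learning. In *COLT*.

Neider, D.; Gaglione, J.-R.; Gavran, I.; Topcu, U.; Wu, B.; and Xu, Z. 2021. Advice-Guided Reinforcement Learning in a non-Markovian Environment. In *AAAI*.

Shehab, M. L.; Aspeel, A.; and Ozay, N. 2026. Active Reward Machine Inference From Raw State Trajectories. arXiv:2604.07480.

Xu, Z.; Gavran, I.; Ahmad, Y.; Majumdar, R.; Neider, D.; Topcu, U.; and Wu, B. 2020. Joint Inference of Reward Machines and Policies for Reinforcement Learning. In *ICAPS*.
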